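# THE EUCLIDEAN TRANSPORTATION PROBLEM IN THE PLANE WITH RANDOM SUPPLIES: AN APPROXIMATION WITH A VANISHING ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The average optimum distance per point of the transportation linear programming problem is determined, up to a vanishing additive error, for Euclidean problems in a planar Lipschitz region of area $N$. The points form a square grid or a Poisson process of unit density. Their net supplies are independent and identically distributed, with mean zero, variance one and finite moments of all orders. It is shown that the distance per point is

$$\kappa\sqrt{\log N}+O\left(\frac{\log\log N}{\sqrt{\log N}}\right)$$

for balanced and unbalanced problems, with or without a depot. The constant $\kappa\approx0.240$ was recently identified for random matching, where the error was known to be $o(\sqrt{\log N})$. The order of the new error term is attained when the depot lies in a sufficiently sharp corner, so it cannot be improved for this class of problems as a whole. The same error bound is derived for bipartite matching of uniform points.

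## INTRODUCTION

This paper examines the average optimum distance of the transportation linear programming problem (TLP) when supplies and demands are random. Planners use formulae for this average, for example to price the repositioning of empty vehicles, and it is natural to ask how accurate such a formula can be. Daganzo and Smilowitz (2004, Theorem 1) proved that, at a fixed density, the distance per point $f(N)$ is $O(\sqrt N)$ in 1-D, $O(\log N)$ in 2-D and bounded in higher dimensions. Our subject is the 2-D case with Euclidean distance.

More is known for the closely related problem of matching two random samples. Ajtai et al. (1984) showed that its order is $\sqrt{\log N}$. Armegioiu et al. (2026) proved on the torus that the ratio to $\sqrt{\log N}$ converges, and characterized the limit through a parabolic Monge–Ampère equation. Huang et al. (2026) obtained the corresponding limit for one sample and the uniform measure on the square. These results have an error $o(\sqrt{\log N})$. They leave open whether the error is even bounded.

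Error bounds are available when distances are squared. Ambrosio et al. (2019) found the leading constant in that case. Ambrosio and Glaudo (2019) and Goldman et al. (2023) then bounded the remainder, the latter with relative error $O(\log\log N/\log N)$. Those proofs compare the optimum with the solution of a linear Poisson equation, which for ordinary distance does not give the right constant. Otto and Palmieri (2026) obtained an optimal remainder for a related problem about curves in a random potential. We know of no earlier convergence rate for the planar problem with ordinary distance.

It is shown below that $f(N)-\kappa\sqrt{\log N}$ tends to zero, at least as fast as $\log\log N/\sqrt{\log N}$, and that this rate is attained by some problems. Thus the expansion of $f$ has no constant term. The shape of the region, the arrangement of the points and the law of the standardized supplies all have a vanishing effect on the distance per point.

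The proof constructs a flow and a dual solution, one band of frequencies at a time. The value function that guides the construction, and the view of the problem as stochastic control across frequencies, come from Armegioiu et al. (2026). Approximate solutions were built scale by scale in Chatzigeorgiou et al. (2022), and by Itô integration over scales in Morfe et al. (2024). We also use a second-order correction like that of Milstein (1974) and the Lipschitz truncation of Acerbi and Fusco (1984). Three further ingredients give the rate: a one-band estimate that is uniform in the anisotropy, a randomized assembly that wastes no frequencies between bands, and a stopping rule for locations where the control degenerates.

Section 1 gives the definitions. Section 2 proves the error bound. Section 3 shows that its order is attained and treats matching. Section 4 lists the remaining questions.

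## 1. BACKGROUND

### 1.1 Definitions

Let $\Omega_0$ be a bounded, connected Lipschitz domain of area one. Put $L=\sqrt N$, $T=\log N$ and $\Omega=L\Omega_0$. Logarithms are natural and distances are Euclidean.

The points $x_i\in\Omega$ belong to the grid $\mathbb Z^2$ (case G) or to a Poisson process of unit intensity (case R). The net supplies $v_i$ are i.i.d. and independent of the points, with mean zero, variance one and finite moments of all orders. Write $\mu_\Omega=\sum v_i\delta_{x_i}$ and $v_\Omega=\sum v_i$. For a signed measure $m$, let

$$\|m\|_{x_0}=\sup\Big\{\int u\,dm:\ u\text{ is 1-Lipschitz},\ u(x_0)=0\Big\}.$$

By linear programming duality, this is the least total distance needed to clear $m$ when a depot at $x_0$ absorbs the imbalance. The subscript is dropped if $m$ has total mass zero.

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such factors. Throughout, $N$ is large.

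### 1.2 Versions of the problem

We consider the three versions of Daganzo and Smilowitz (2004), each with either type of location.

- In DTLP(U), a depot $x_0\in\bar\Omega$ absorbs the imbalance, so the optimum is $d^*=\|\mu_\Omega\|_{x_0}$.
- In TLP(U), the excess supply or demand is left unserved, wherever this is cheapest.
- In TLP(B), the sample mean is first subtracted from the supplies.

In every case $f(N)=E d^*/N$. For density $\delta$ and standard deviation $\sigma$, the distance per point is $\sigma\delta^{-1/2}f(N)$. Rescaling the balanced supplies to have variance exactly one changes $f$ by $O(N^{-1/2})$.

Let $\varpi_\Omega$ be the uniform distribution on $\Omega$. Let $\varpi_m$ be the empirical distribution of $m$ independent uniform points, or of the $m$ grid points of $\Omega$. Then

$$E\|\varpi_m-\varpi_\Omega\|\le CLm^{-1/4}.\tag{1}$$

Indeed, $\Omega$ is covered by $O(m^{1/2})$ squares of side $Lm^{-1/4}$, and the masses that the two measures give to these squares differ by $O(m^{-1/4})$ in expected total.

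**Proposition 1: (Reduction of the versions).** In every version, and for every bounded 1-Lipschitz $u$,

$$d^*\ge\int u\,d\mu_\Omega-|v_\Omega|\sup|u|,\qquad Ed^*\le\sup_{x_0\in\bar\Omega}E\|\mu_\Omega\|_{x_0}+O(N^{3/4}).\quad■$$

**Proof:** In every version $d^*=\|\mu_\Omega-v_\Omega\varpi\|$ for some probability measure $\varpi$. This gives the first inequality. TLP(U) costs no more than DTLP(U), by Proposition 1 of Daganzo and Smilowitz (2004). In TLP(B), $\varpi$ is the empirical distribution of the points. By (1), replacing it with $\varpi_\Omega$ changes the expected cost by $O(N^{3/4})$. By convexity, $\|\mu_\Omega-v_\Omega\varpi_\Omega\|$ is at most the average of $\|\mu_\Omega\|_{x_0}$ over $x_0\in\Omega$. ■

### 1.3 The constant and the value functions

The appendix constructs a smooth, radial, concave function $h>0$ on the open unit disc such that $\det\nabla^2h=h^{-2}$. At the boundary, $h\to0$ and $|\nabla h|\to\infty$. Define

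$$\kappa=\frac{h(0)}{\sqrt{4\pi}},\qquad V(t,p)=\sqrt{2t}\,h(p),\qquad U(t,z)=\max_{|p|\le1}\{V(t,p)+p\cdot z\}.$$

Numerically, $h(0)\approx0.852$ and $\kappa\approx0.240$. Up to a change of time unit, $U$ is the Monge–Ampère flow of Armegioiu et al. (2026) started from $|z|$, and $h(0)$ is their $\kappa_1$.

Two cases will be treated together.

- The *potential case* yields the lower bound. Here $W=-V$, $\iota=1$, the state $z$ lies in the unit disc, $p=z$, and $R$ is the identity matrix.
- The *flow case* yields the upper bound. Here $W=U$, $\iota=0$, $z\in\mathbb R^2$, $p=\nabla U(t,z)$, and $R$ is the rotation by a right angle.

Write $h[t,z]=h(p)$. In both cases $W$ is convex in $z$, and

$$\gamma:=|\partial_tW|=\frac{h[t,z]}{\sqrt{2t}}=(\det\nabla^2W)^{1/2-\iota}.\tag{2}$$

Given a time step $\ell>0$ and a base point $(t,z)$ with $t=n\ell$, define the *frame* $S$ and the rescaled function $G$ by

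$$S=S(t,z)=(\ell\gamma)^{1/2}(\nabla^2W)^{-1/2},\qquad G(\tau,y)=\frac{W(t-\tau\ell,z+Sy)}{\ell\gamma},$$

where $\gamma$ and $\nabla^2W$ are evaluated at the base point. Then $\nabla^2G(0,0)=I$, and

$$\partial_\tau G=(\det\nabla^2G)^{-1/2}\ \text{ (potential)},\qquad \partial_\tau G=-(\det\nabla^2G)^{1/2}\ \text{ (flow)}.\tag{3}$$

The following facts are derived in the appendix.

**Lemma 1: (Local form of the value functions).** The following hold with absolute constants, for all $n$ above an absolute constant.

(a) In the potential case, with $d=1-|z|$, we have $h\asymp d^{3/4}$, and the eigenvalues of $S$ are of orders $d/\sqrt n$ and $\sqrt{d/n}$. In the flow case, with $q=1+|z|/\sqrt t$, we have $h[t,z]\asymp q^{-3}$, and the eigenvalues are of order $\sqrt\ell\,q$ along $z$ and $\sqrt\ell/q$ across it. Also $|z|\le U\le|z|+C\sqrt t$ and $|\nabla^2U|\le C/\sqrt t$.

(b) $G$ is defined for $0\le\tau\le1$ and $|y|\le c\sqrt n$. There, $|\partial_\tau G|$ and the eigenvalues of $\nabla^2G$ lie in $[\frac12,2]$, and

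$$|\partial_\tau^i\nabla^jG|\le C_{ij}\,n^{1-i-j/2}\qquad\text{if }2i+j\ge2.$$

(c) For $0<\alpha\le1$, let $g(\tau,y)$ be the ratio of the values of $h[\cdot,\cdot]^\alpha/\sqrt{2t}$ at $(t-\tau\ell,z+Sy)$ and at $(t,z)$. Then $g=(1-\tau/n)^{(\alpha-1)/2}|\partial_\tau G|^\alpha$, and

$$\big(\partial_\tau g+\tfrac12\operatorname{tr}\nabla^2g\big)(0,0)=\frac{1-\alpha}{4n}\,(2-\alpha F(p)),$$

where $0\le F\le3$ and $F(p)\to3$ as $|p|\to1$. ■

## 2. BOUNDS FOR PLANAR REGIONS

**Theorem 1: (Distance per point).** Under the assumptions of Sec. 1.1, each of DTLP(U), TLP(U) and TLP(B), with grid or Poisson locations, satisfies

$$\Big|f(N)-\kappa\sqrt{\log N}\Big|\le C\,\frac{\log\log N}{\sqrt{\log N}}$$

for large $N$. The constant depends only on $\Omega_0$ and the law of the supplies. ■

Section 2.1 splits the supplies into frequency bands. Section 2.2 treats one band, and Sec. 2.3 combines the bands. The lower and upper bounds follow in Secs. 2.4 and 2.5.

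### 2.1 Decomposition by scales

For an absolute constant $b$, put

$$\Delta=b\log T,\quad \ell=\frac{\Delta}{4\pi},\quad r_n=e^{n\Delta},\quad t_n=n\ell,\quad n_0=\Big\lfloor\frac{\log L}{\Delta}\Big\rfloor-1 .$$

Then

$$U(t_{n_0},0)=V(t_{n_0},0)=\kappa\sqrt T+O(\Delta/\sqrt T).\tag{4}$$

The exponents in all bounds written $T^C$ or $n^C$ will be absolute and independent of $b$. We choose $b$ last, so that each of the finitely many expressions $T^Ce^{-\Delta/3}$ that occur is below $T^{-10}$.

Extend the points and supplies to the whole plane, and call the resulting measure $\mu$. In case G, translate the grid and the problem by a uniform vector in $[0,1)^2$, so that $\mu$ is stationary. We keep the notation $\mu_\Omega$ for the translated problem. Moving the depot back changes the cost by at most $2|v_\Omega|$, which is negligible.

Let $Z_0,Z_0'$ be independent white noises on the frequency plane, referred to as "the noise". Set

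$$Z_x=\cos(k\cdot x)Z_0+\sin(k\cdot x)Z_0',\qquad Z_x'=-\sin(k\cdot x)Z_0+\cos(k\cdot x)Z_0'.$$

For each $x$ these are again independent white noises, and $\nabla_xZ_x=kZ_x'$. The field $\xi_D(x)=(2\pi)^{-1}\int_DZ_x(dk)$ is a frequency component of the spatial white noise $\xi=\xi_{\mathbb R^2}$.

Fix a radial probability density $\rho_0$ that is the square of a smooth function supported in the unit disc. Let $\rho$ be its dilation to radius $r_*=\lceil T^2\rceil^2$. For $n\ge2$, put $D_n=\{1/r_n\le|k|<1/r_{n-1}\}$ and $\xi_n=\xi_{D_n}$. Also put

$$\xi_{\rm low}=\xi_{\{|k|<1/r_{n_0}\}},\qquad \xi_1=\rho*\xi_{\{|k|\ge1/r_1\}},\qquad \xi_0=\mu-\rho*\mu .$$

Each $\xi_n$, $n\ge0$, equals $-\operatorname{div}j_n$, where $j_n$ is the gradient of a stationary field with $L^2$ norm at most $T^Cr_n$. For $n\ge1$, that field is obtained with the multiplier $|k|^{-2}$. For $n=0$, it is the convolution of $\mu$ with the logarithmic potential of $\delta_0-\rho$, which vanishes beyond radius $r_*$.

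Let $0\le\chi\le1$ be smooth, equal to zero within distance $L/T^4$ of $\Omega^c$, and equal to one beyond distance $3L/T^4$ from $\Omega^c$, with $|\nabla^j\chi|\le C(T^4/L)^j$. Define

$$\mu^\circ=\chi\cdot\Big(\xi_{\rm low}+\sum_{n=0}^{n_0}\xi_n\Big).$$

Let $\|m\|_*$ be the supremum of $\int u\,dm$ over 1-Lipschitz $u$ with $|u|\le L$ somewhere in $\bar\Omega$.

**Lemma 2: (Normal approximation).** The measure $\mu$ and the noise can be coupled so that the following hold.

(a) $E\|\mu_\Omega-\mu^\circ\|_*=O(N/T)$.

(b) Let $\Phi$ depend on the noise in $|k|<1/r_1$, on $\mu$ in a fixed disc of radius $T^C$, and on independent auxiliary variables. Suppose $|\Phi|$ is dominated by a function of $\mu$ with $L^{3/2}$ norm at most $T^C$. Then $E\Phi$ changes by at most $T^{-10}$ when $\mu$ is replaced by an independent copy. ■

**Proof:** Rio (2009) proved that a standardized sum of $m$ i.i.d. variables with finite fourth moment can be coupled with a standard normal variable at $L^2$ distance $O(m^{-1/2})$. Tile the plane with squares $Q$ of side $\sqrt{r_*}$. In each, draw $\mu(Q)$ given $\xi(Q)$ so that $E(\mu(Q)-\xi(Q))^2\le C$. Then draw the configuration in $Q$ given its total mass.

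Given the grid translation, the contributions of the squares to $\int\varphi\,d(\mu-\xi)$ are independent and centered. Each has variance at most $C\sup_Q(\varphi^2+r_*^2|\nabla\varphi|^2)$. Applying this to $\rho*\varphi$ gives a total variance of at most $Cr_*^{-1}\int\varphi^2$. Also, $|\hat\rho(k)-1|\le r_*|k|$. Hence the field $\mu-\xi_{\rm low}-\sum\xi_n$, tested against $\varphi$, has variance at most $CT^{-4}\int\varphi^2$. The boundary layer has area $O(N/T^4)$.

It follows that $m=\mu_\Omega-\mu^\circ$ satisfies $\sum_QE\,m(Q)^2\le CN/T^4$ for every partition into squares. Its expected total variation is $O(N)$. Approximate $u$ on successive dyadic subdivisions of a square of side $CL$, down to side $1/N$. This gives

$$\|m\|_*\le C\sum_Q\operatorname{side}(Q)\,|m(Q)|+C|m|(\mathbb R^2)/N,$$

which is the recursive bound of Daganzo and Smilowitz (2004) in dual form. By Cauchy–Schwarz, each of the $O(T)$ generations contributes $O(N/T^2)$ on average. This proves (a).

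For (b), consider the standardized variables $\xi(Q)$ of the tiles that meet the disc. Given the noise in $|k|<1/r_1$, their covariance is $I-\Sigma$, with $\operatorname{tr}\Sigma\le T^Cr_1^{-2}$. Their mutual information with that noise is $-\frac12\log\det(I-\Sigma)$. By Pinsker's inequality, the joint law is within $T^Ce^{-\Delta}$ of the product law in total variation. Hölder's inequality bounds the change in $E\Phi$ by $T^Ce^{-\Delta/3}$. ■

### 2.2 One band

All constants in Secs. 2.2 and 2.3 are absolute. Fix a large absolute integer $n_1$. Let $n_1\le n\le n_0$, and take a base point $(t_n,z)$ with $h[t_n,z]\ge\frac12n^{-360}$.

Let $A$ be the matrix of determinant one that is a positive multiple of $S^{-2}$ in the potential case, and of $S^2$ in the flow case. By (2), $S=\gamma\sqrt\ell\,A^{-1/2}$ and $S=\sqrt\ell\,A^{1/2}$, respectively. By Lemma 1(a), $|A|\le n^C$. Write $\tilde k=A^{1/2}k$, $\hat k=\tilde k/|\tilde k|$ and $\tilde\nabla=A^{1/2}\nabla$. Define

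$$\phi_D=\frac1{\sqrt{\pi\Delta}}\int_D\frac{Z_x(dk)}{|\tilde k|^2},\qquad B(D)=\tilde\nabla\phi_D=\frac1{\sqrt{\pi\Delta}}\int_D\frac{\hat k\,Z'_x(dk)}{|\tilde k|}.$$

Then $-\tilde\nabla\cdot B(D)=\ell^{-1/2}\xi_D$. If $|k|=e^{(\tau-n)\Delta}$ and $\theta$ is the angle of $\hat k$, then

$$\lambda(dk):=\frac{dk}{\pi\Delta|\tilde k|^2}=\frac{d\tau\,d\theta}{\pi}.\tag{5}$$

In particular, $B(D_n)$ and $B(D_{n+1})$ are standard normal vectors at each $x$.

The response to a frequency $k\in D_n$ is now corrected using the frequencies that precede it in both norms. Put

$$\mathcal P_k=\{k'\in D_{n+1}\cup D_n:\ |k'|<|k|,\ |\tilde k'|\le|\tilde k|\},\qquad \beta_k=-\nabla^3G(0,0)\big[\hat k,R\hat k,B(\mathcal P_k)\big],$$

$$\psi=\frac1{\sqrt{\pi\Delta}}\int_{D_n}\frac{\beta_k\,Z_x(dk)}{|\tilde k|^2},\qquad Y=B(D_n)+R\tilde\nabla\psi .$$

The last integral is an Itô integral in increasing $|k|$. Let $\hat G$ be the Taylor polynomial of $G$ at $(0,0)$ with the terms of weight at most four, where $\tau$ has weight two and $y$ has weight one.

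**Lemma 3: (Cost of one band).** We have $\|\tilde\nabla\psi\|_p\le C_pn^{-1/2}$ for every finite $p$. Suppose that a random vector $X$ and the noise in $D_{n+1}$ are jointly independent of the noise in $D_n$. Then, at each $x$,

$$E\big[\hat G(1,X+Y)-\hat G(0,X)\big]-2\iota\le\frac Cn\Big(\frac1\Delta+E|X-B(D_{n+1})|^2\Big)+\frac{C\,E(1+|X|)^4}{n^{3/2}}.\quad■$$

**Proof:** Two estimates hold uniformly in $A$ and $k$:

$$E|\tilde\nabla B(\mathcal P_k)|^2\le\frac{|\tilde k|^2}{\Delta},\qquad \lambda\{k':|k'|<|k|,\ |\tilde k'|>|\tilde k|\}\le\frac C\Delta.\tag{6}$$

The first follows by integrating $|\tilde k'|^2\lambda(dk')$ over $|\tilde k'|\le|\tilde k|$. For the second, measure the angle $\theta'$ from the leading eigenvector of $A^{-1/2}$. On each ray, $\log|\tilde k'|$ ranges over an interval of length

$$\log^+\big(|A^{-1/2}\hat k|/|A^{-1/2}\hat k'|\big)\le\log(1/|\cos\theta'|),$$

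and this bound is integrable.

By Lemma 1(b) and (6), $\|\beta_k\|_p\le C_pn^{-1/2}$ and $\|\tilde\nabla\beta_k\|_p\le C_p|\tilde k|(n\Delta)^{-1/2}$. Moreover,

$$Y=\frac1{\sqrt{\pi\Delta}}\int_{D_n}\frac1{|\tilde k|}\Big[(\hat k+\beta_kR\hat k)\,Z_x'(dk)+\frac{R\tilde\nabla\beta_k}{|\tilde k|}\,Z_x(dk)\Big].\tag{7}$$

The Burkholder inequality gives the bound on $\tilde\nabla\psi$, and the same bound for its partial integrals.

Let $Y_\tau$ be the integral (7) up to time $\tau$. Set $M=\nabla^2\hat G(\tau,X+Y_\tau)-I$, and

$$m_0=\hat k\cdot M\hat k,\qquad m_1=\hat k\cdot MR\hat k,\qquad m_2=R\hat k\cdot MR\hat k .$$

Apply Itô's formula to $\hat G(\tau,X+Y_\tau)$. The two noises in (7) are independent, so there is no cross term. The $Z_x$ term contributes at most $C/(n\Delta)+Cn^{-3/2}E(1+|X|)^4$. By (5), the remaining drift is $\partial_\tau\hat G$ plus the average over $\theta$ of

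$$Q=(\hat k+\beta_kR\hat k)\cdot(I+M)(\hat k+\beta_kR\hat k).$$

Since $E\beta_k=0$, we may subtract $2\iota(1+\beta_k)$ instead of $2\iota$. Direct expansion gives

$$Q-2\iota(1+\beta_k)=Q_0+(\beta_k+m_1)^2+m_2\beta_k^2,\tag{8}$$

where $Q_0=-(1-m_0+m_0^2)$ in the potential case and $Q_0=1+m_0-m_1^2$ in the flow case.

If $M$ has eigenvalues $e_1,e_2$, the angular averages of $m_0$, $m_0^2$ and (in the flow case) $m_1^2$ are

$$\frac{e_1+e_2}2,\qquad\frac{3e_1^2+3e_2^2+2e_1e_2}8,\qquad\frac{(e_1-e_2)^2}8 .$$

Thus the average $\bar Q_0$ is the second-order Taylor polynomial in $M$ of $-\det(I+M)^{-1/2}$ or of $\det(I+M)^{1/2}$, respectively. By (3), the polynomial $\partial_\tau\hat G+\bar Q_0$ has no terms of weight at most two. By Lemma 1(b), it is therefore bounded by $Cn^{-3/2}(1+|X+Y_\tau|)^4$.

Next,

$$\beta_k+m_1=\nabla^3G(0,0)\big[\hat k,R\hat k,\,X+Y_\tau-B(\mathcal P_k)\big]+O\big(n^{-1}(1+|X+Y_\tau|)^2\big).$$

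The last vector in brackets has three parts: $X-B(D_{n+1})$, a partial integral of $R\tilde\nabla\psi$, and $B$ of a subset of the set in (6). The last two have second moments $O(1/n)$ and $O(1/\Delta)$. This bounds the square in (8) as required. Finally, $E|m_2\beta_k^2|\le Cn^{-3/2}E(1+|X|)^4$. ■

**Lemma 4: (Increments).** There are stationary fields $w_n^z$ and $H_n^z=(1-\iota)j_n+R\nabla w_n^z$ with the properties below. They depend only on the noise in $D_{n+1}\cup D_n$, and only on that in $D_n$ if $z=0$.

(a) $EH_n^z=0$. In the flow case, $H_n^z=SY$. In the potential case, $|S^{-1}H_n^z|\le Cn^{1/5}$ and $\|S^{-1}H_n^z-Y\|_p\le C_pn^{-10}$.

(b) The bounds $|w_n^z|\le T^Cr_n$ and $|\nabla H_n^z|\le T^C/r_{n-1}$ hold in $L^2$ in the flow case, and surely in the potential case.

(c) In the potential case, $E[w_n^z(\xi_n+\xi_{n+1})]=\ell\gamma\,(2+O(n^{-10}))$. ■

**Proof:** If $z=0$, then $G$ is even in $y$ and $\psi=0$. In general, the Itô isometry shows that $\phi_{D_n}$ and $\psi$ have $L^2$ norms at most $T^Cr_n$. Their second derivatives have norms at most $T^C/r_{n-1}$. All higher moments are comparable, because these variables lie in the first two Wiener chaoses.

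In the flow case, $A^{1/2}RA^{1/2}=R$, so $SY=\sqrt\ell\,(A\nabla\phi_{D_n}+R\nabla\psi)$. The field $\sqrt\ell A\nabla\phi_{D_n}-j_n$ is divergence-free. Its stream function has a multiplier bounded by $T^C|k|^{-2}$. This gives the claims.

In the potential case, let $w=\phi_{D_n}+\psi$ and use the coordinates $A^{-1/2}x$, in which $w$ has gradient $Y$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|Y|$. The maximal ergodic inequality gives $\|\mathcal M\|_p\le C_p$. On $\{\mathcal M\le n^{1/5}\}$ the function $w$ is $Cn^{1/5}$-Lipschitz.

Extend $w$ from this set by the usual infimum formula, taking zero if the set is empty. Clip the result at $\pm T\|w\|_2$. At a given point these operations change the gradient with probability $O(n^{-m})$, for every $m$. Then mollify at scale $r_{n-1}T^{-C}$, with $C$ large. We obtain a stationary function $w'$ with $|\tilde\nabla w'|\le Cn^{1/5}$ and $\|\tilde\nabla w'-Y\|_p\le C_pn^{-10}$.

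The choice $w_n^z=\gamma\sqrt\ell\,w'$ satisfies (a) and (b). Stationary integration by parts gives $E[w_n^z\xi_D]=\ell\gamma\,E[\tilde\nabla w'\cdot B(D)]$. Since $E[Y\cdot B(D_n\cup D_{n+1})]=2$, (c) follows. ■

We use versions of these fields that are jointly measurable in $z$.

### 2.3 Multilevel decomposition

Let $z^0(x)$ be a locally Lipschitz random field, independent of the noise in $|k|\ge1/r_{n_0}$. Assume $|z^0|\le\frac12$ in the potential case and $|z^0|\le\sqrt T$ in the flow case.

Let $\zeta_n$ be auxiliary independent vectors with density $\rho_0$. Choose $\eta=T^{-C}$ so that $\eta(1+|S^{-1}|)\le T^{-10}$ for all base points allowed in Sec. 2.2. The following procedure is run at each location $x$.

***Multilevel algorithm.***

Step 1 (start): Put $z_{n_0+1}=0$ and $z_{n_0}=z^0(x)+\eta\zeta_{n_0+1}$.

Step 2 (descent): For $n=n_0,n_0-1,\dots,n_1$, put

$$z_{n-1}=z_n+1_{\{n\ge\nu\}}H_n^{z_{n+1}}(x)+\eta\zeta_n .$$

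Step 3 (stopping rule): Write $S_n=S(t_n,z_{n+1})$ and $X_n=S_n^{-1}(z_n-z_{n+1})$. The index $\nu$ is the largest $n<n_0$ for which

$$\text{(i) } h[t_n,z_n]\le n^{-360},\quad\text{or}\quad\text{(ii) } |X_n|>n^{1/4},\quad\text{or}\quad\text{(iii) } n=n_1.\quad■$$

Let $\mathcal F_n$ be generated by $z^0$, the noise in $|k|<1/r_n$, and the $\zeta_m$ with $m>n$. Then $z_n$ is $\mathcal F_n$-measurable, and $\mathcal A_n=\{\nu\le n\}$ belongs to $\mathcal F_{n+1}$. Thus the algorithm is well defined. The base point of band $n$ is admissible on $\mathcal A_n$, and is independent of the noise in $D_{n+1}\cup D_n$.

Put $Y_n'=S_n^{-1}(z_{n-1}-z_n)$, $\gamma_n=\gamma(t_n,z_{n+1})$ and $a_n=E[1_{\mathcal A_n}\gamma_n]$.

**Proposition 2: (Performance of the algorithm).** In the potential case, the states down to $z_{\nu-1}$ lie in the unit disc, $|X_n|+|Y_n'|\le Cn^{1/5}$ for $\nu\le n<n_0$, and (ii) never occurs. In both cases, $a_n\le C/\sqrt T$. For $n<n_0$ and every $m$,

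$$P(\mathcal A_n)\le Cn^{243}\sqrt{t_n/T},\qquad P\big(\mathcal A_n,\ |X_n|+|Y_n'|>n^{1/4}\big)\le C_mn^{-m}\sqrt{\ell/T}.\tag{9}$$

Moreover,

$$E\,W(t_{\nu-1},z_{\nu-1})-2\iota\ell\sum_{n=n_1}^{n_0}a_n\le E\,W(t_{n_0},z_{n_0})+C\Delta/\sqrt T.\quad■\tag{10}$$

**Proof:** *Consecutive frames.* Let $n\le n_0-2$. In the coordinates of band $n+1$, the base point of band $n$ is $(\tau,y)=(1,X_{n+1})$. On $\mathcal A_n$ we have $|X_{n+1}|\le(n+1)^{1/4}$. By Lemma 1(b), the values of $\gamma$ at the two base points agree within a factor $1+O(n^{-1/4})$. So do the quadratic forms $\nabla^2W$.

The frames $S_{n_0-1}$ and $S_{n_0}$ are comparable because of the bound on $z^0$. The assertions about the potential case now follow by induction from Lemma 4(a), provided $n_1$ is large.

For a base point with Hessian $K=\nabla^2W$, the field $SB(D)$ is the integral of $(2\pi)^{-1}Z_x'$ against

$$\frac{k}{k\cdot Kk}\ \text{ (potential)},\qquad\frac{K^{-1}k}{k\cdot K^{-1}k}\ \text{ (flow)}.$$

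Between consecutive base points, these vectors change by a relative amount $O(n^{-1/4})$ in the norm defined by $K$. Let $B_n$ denote $B(D_{n+1})$ formed at the base point of band $n$. Then $X_n-B_n$ has two parts. One is Gaussian given $\mathcal F_{n+1}$, of size $O(n^{-1/4})$. The other is dominated on $\mathcal A_n$ by a variable whose $L^p$ norms given $\mathcal F_{n+2}$ are $O(n^{-1/2})$, by Lemmas 3 and 4. Since $1_{\mathcal A_n}\gamma_n\le2\cdot1_{\mathcal A_{n+1}}\gamma_{n+1}$,

$$E\big[1_{\mathcal A_n}\gamma_n|X_n-B_n|^p\big]\le C_pn^{-p/4}a_{n+1}.\tag{11}$$

For $n=n_0-1$, this holds without the factor $n^{-p/4}$. Now set $\alpha=27/40$, $\gamma_n'=h[t_n,z_{n+1}]^\alpha/\sqrt{2t_n}$ and $a_n'=E[1_{\mathcal A_n}\gamma_n']$. The same argument gives (11) for the primed weights.

*Weights.* Take $g$ from Lemma 1(c), with exponent $1$ or $\alpha$. With derivatives evaluated at the origin,

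$$1_{\{|X|\le n^{1/4}\}}\,g(1,X)\le1+\partial_\tau g+\nabla g\cdot X+\tfrac12\nabla^2g[X,X]+Cn^{-3/2}(1+|X|)^3 .$$

For $|X|\le n^{1/4}$ this is Taylor's formula. For larger $X$, the right side is nonnegative if $C$ is large.

Substitute $X=X_n$. Given $\mathcal F_{n+1}$, the vector $X_n$ is centered apart from the $O(n^{-10})$ truncation error, because (7) is an Itô integral. In the quadratic term, (11) allows $X_n$ to be replaced by the standard normal vector $B_n$. Since $3\alpha>2$, Lemma 1(c) gives, for $n\le n_0-2$,

$$a_{n-1}\le a_n+Cn^{-5/4}a_{n+1},\qquad a'_{n-1}\le\Big(1-\frac cn\Big)a_n'+\frac Cna_n+Cn^{-5/4}a'_{n+1}.$$

Here we used that $2-\alpha F\le-c$ near the unit circle, and that $\gamma'\asymp\gamma$ elsewhere.

The three initial values of each sequence are $O(T^{-1/2})$, and $\sum n^{-5/4}$ converges. Hence $a_n\le C/\sqrt T$. The running maximum of the $a'_n$ and a large multiple of $T^{-1/2}$ grows by at most a factor $1+Cn^{-5/4}$ per step. Hence $a_n'\le C/\sqrt T$ as well.

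On $\mathcal A_n$ we have $\gamma_n'\ge cn^{-243}/\sqrt{t_n}$, which gives the first part of (9). We also have $\gamma_n\ge cn^{-360}/\sqrt{t_n}$. The second part then follows from Markov's inequality, (11), and the bounded conditional moments of $B_n$ and $Y_n'$.

*Value.* On $\mathcal A_n$, with $n<n_0$,

$$W(t_{n-1},z_{n-1})-W(t_n,z_n)=\ell\gamma_n\big[G(1,X_n+Y_n')-G(0,X_n)\big].$$

At these arguments, $|G-\hat G|\le Cn^{-3/2}(1+|y|)^C$. For $|y|\le c\sqrt n$ this follows from Lemma 1(b). Larger arguments occur only in the flow case, where $|G|+|\hat G|\le n^C(1+|y|)^4$ by Lemma 1(a).

The difference $Y_n'-Y$ is centered given $\mathcal F_{n+1}$ and has $L^p$ norms $O(n^{-10})$. So $Y_n'$ may be replaced by $Y$ within the same error. Lemma 3, applied given $\mathcal F_{n+1}$, and (11) yield

$$E\,1_{\mathcal A_n}\big[W(t_{n-1},z_{n-1})-W(t_n,z_n)\big]-2\iota\ell a_n\le\frac{C\ell}{\sqrt T}\Big(\frac1{n\Delta}+\frac1{n^{3/2}}\Big)$$

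for $n\le n_0-2$. For $n=n_0-1$ they yield the bound $C\ell/\sqrt T$.

The latter bound also holds for $n=n_0$, by a second-order Taylor expansion. The increment is then centered and independent of $z_{n_0}$, and its variance times the Hessian of $W$ is $O(\ell/\sqrt T)$. Summing over $n$ gives $C(\log n_0+\ell)/\sqrt T$, which proves (10). ■

The increments chosen at different locations must now be assembled into a gradient or a feasible flow. This is the purpose of the perturbations $\eta\zeta_n$. Write $E_\zeta$ for the average over these variables alone.

**Lemma 5: (Assembly).** For $n_1-1\le n\le n_0$, let $w_n(x)$ be a weakly differentiable random field selected by the states $z_{n+1},\dots,z_{n_0}$. Suppose that $\|w_n(x)\|_2\le T^Cr_n$ when the states are those of the algorithm at $x$. Let $\nabla w_n$ be its gradient with the states held fixed, assumed locally integrable in mean. Then $\bar w=E_\zeta\sum_nw_n$ satisfies

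$$E\Big|\nabla\bar w-E_\zeta\sum_n\nabla w_n\Big|\le T^Ce^{-\Delta}\big(1+r_{n_0}\|\nabla z^0(x)\|_2\big).$$

In the potential case, if the bounds on $w_n$ hold surely, the conclusion holds surely with $|\nabla z^0(x)|$ on the right. ■

**Proof:** For $n=n_0$ there is no selection. For $n<n_0$, fix all randomness except the $\zeta_m$. The states selecting $w_n$ have joint density

$$\rho_\eta\big(z_{n_0}-z^0(x)\big)\prod_{m=n+2}^{n_0}\rho_\eta\big(z_{m-1}-z_m-1_{\mathcal A_m}H_m^{z_{m+1}}(x)\big),$$

where $\rho_\eta$ is the density of $\eta\zeta_m$. The indicators are functions of the states and do not involve $x$.

Differentiate under the integral over the states. The density $\rho_0$ has finite Fisher information, and $\zeta_m$ is independent of the earlier states. Cauchy–Schwarz therefore gives

$$|\nabla E_\zeta w_n-E_\zeta\nabla w_n|\le\frac C\eta\,(E_\zeta w_n^2)^{1/2}\Big(|\nabla z^0|+\sum_{m\ge n+2}\big(E_\zeta1_{\mathcal A_m}|\nabla H_m^{z_{m+1}}|^2\big)^{1/2}\Big).$$

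Now apply Lemma 4(b), note that $r_n/r_{m-1}\le e^{-\Delta}$ for $m\ge n+2$, and sum over $n$. ■

### 2.4 A lower bound for all versions

The next result includes an initial potential $u_0$, which will be needed in Sec. 3.1.

**Proposition 3: (Dual solution).** Let $u_0$ depend only on the noise in $|k|<1/r_{n_0}$. Suppose it vanishes somewhere in $\bar\Omega$, with $|\nabla u_0|\le\frac12$ and $|\nabla^2u_0|\le T/L$. Then there is a $(1+T^{-8})$-Lipschitz function $u$ with $|u-u_0|\le L/T$ and

$$E\int u\,d\mu_\Omega\ge N\kappa\sqrt T-C_0\frac{N\log T}{\sqrt T}+E\int\chi u_0\xi_{\rm low}-C_0\sqrt T\,E\int_\Omega|\nabla u_0|^2-O(N/T).\tag{12}$$

The constant $C_0$ is absolute. ■

**Proof:** Run the potential case with $z^0=\nabla u_0$. Put $w_n=1_{\mathcal A_n}w_n^{z_{n+1}}$ and $u=u_0+\bar w$. Then $|\bar w|\le T^Cr_{n_0}\le L/T$. By Lemma 5, $\nabla u=E_\zeta z_{\nu-1}+O(T^{-9})$. Since $|z_{\nu-1}|<1$, the Lipschitz bound follows.

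By Lemma 2(a), we may replace $\mu_\Omega$ with $\mu^\circ$. The term $\xi_1$ is independent of $u$ and contributes zero. The term $\xi_0$ contributes $E\int\nabla(\chi u)\cdot j_0$. This is $O(N/T)$ by Lemma 2(b), since $j_0$ is centered and $|\nabla(\chi u)|\le T^C$. Also, $u_0$ is independent of $\xi_2,\dots,\xi_{n_0}$.

Consider now $w_n$. It is independent of the frequencies above $D_n$. The frequencies below $D_{n+1}$ form a field with $L^2$ norm at most $1/r_{n+1}$, so they contribute $O(T^Ce^{-\Delta})$. Lemma 4(c) applies to the two remaining bands. Therefore, by Proposition 2,

$$E\Big[\bar w\Big(\xi_{\rm low}+\sum_{n=2}^{n_0}\xi_n\Big)\Big]\ge2\ell\sum a_n-\frac{C\Delta}{\sqrt T}\ge E\,V(t_{n_0},z_{n_0})-E\,V(t_{\nu-1},z_{\nu-1})-\frac{C\Delta}{\sqrt T}.$$

On $\{\nu=n\}$, either (i) or (iii) holds, and $h(z_{n-1})\le Ch(z_n)$ by Lemma 1(b). Hence $V(t_{n-1},z_{n-1})\le C\sqrt{t_n}\,n^{-360}$. By (9), $EV(t_{\nu-1},z_{\nu-1})\le C\ell/\sqrt T$.

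Finally, $V(t_{n_0},p)\ge V(t_{n_0},0)-C\sqrt T|p|^2$ for $|p|\le\frac34$. Use (4) and integrate against $\chi$ to obtain (12). ■

Taking $u_0=0$ and applying Proposition 1 to $u/(1+T^{-8})$ proves the lower bound of Theorem 1.

### 2.5 Upper bounds

In the flow case, the bands that remain when the algorithm stops must still be shipped. This is cheap if they are sent nearly parallel to the large flow already present.

For a unit vector $e$ and $J>0$, use coordinates with first axis $e$, and put

$$\Psi_J(y)=|Je+y|-J-y_1 .$$

This function decreases with $J$. The triangle inequality gives

$$\Psi_{J+J'}(y+y')\le\Psi_J(y)+\Psi_{J'}(y'),\qquad\Psi_J(y+y')\le\Psi_J(y)+|y'|-y_1'.$$

Also,

$$0\le\Psi_J(y)\le y_2^2/J+2|y|\,1_{\{|y_1|>J/2\}}.\tag{13}$$

**Lemma 6: (Closing flows).** Let $n_1\le n<n_0$ and $s=n^{120}$. For each $e$ there are centered fields $\Xi$ and $\Xi'$ with

$$-\operatorname{div}\Xi=\xi_1+\dots+\xi_{n-1},\qquad-\operatorname{div}\Xi'=\xi_0,$$

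and with the following properties.

(a) $E|\Xi|+E|\Xi'|\le Cn^C\sqrt\ell$.

(b) If $J\ge cs\sqrt{t_n}$, the average over $e$ of $E[\Psi_J(\Xi)+\Psi_J(\Xi')]$ is at most $C\sqrt{t_n}\,n^{-246}$.

(c) $\Xi$ depends only on the noise in $|k|\ge1/r_{n-1}$. The value $\Xi'(x)$ depends only on $\mu$ within distance $T^C$ of $x$. It is dominated, uniformly in $n$ and $e$, by a function of $\mu$ with $L^{3/2}$ norm at most $T^C$.

(d) $\Xi-\sum_{1\le m<n}j_m$ has a stream function with $L^2$ norm at most $T^Cr_{n-1}$. The field $\Xi'-j_0$ has a stream function dominated, uniformly in $n$ and $e$, by a variable with $L^2$ norm at most $T^C$. ■

**Proof:** *The Gaussian part.* Let $A=\operatorname{diag}(s^{3/2},s^{-3/2})$ and

$$\Xi=A\nabla(-\operatorname{div}A\nabla)^{-1}(\xi_1+\dots+\xi_{n-1}).$$

The calculation in (5) shows that its covariance is at most $Ct_nA$. Thus (13) gives $E\Psi_J(\Xi)\le C\sqrt{t_n}\,s^{-5/2}$. Its stream function is bounded as in Lemma 4.

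*The flow from one point.* Let $\omega_0=s^{-19/20}$. Let $\Lambda\in\{s^{19/20},s^{11/10}\}$ be an aspect ratio, to be chosen below. Write $Q_\omega=[-3\Lambda\omega,3\Lambda\omega]\times[-\omega,\omega]$, and let $\rho_{a,a'}$ be $\rho_0$ stretched to semiaxes $a,a'$. Move a unit mass from the origin to $\rho$ in three stages.

1. Send it along straight segments to $\rho_{\Lambda\omega_0,\omega_0}$ translated by $2\Lambda\omega_0e$. The resulting flow $\Gamma^1$ satisfies $\int(|\Gamma^1|-\Gamma^1_1)\le\omega_0/\Lambda$ and $\int|\Gamma^1|\le C\Lambda\omega_0$.
2. Translate this density back to the origin. The flow $\Gamma^2$ is parallel to $e$, supported in $Q_{\omega_0}$, and bounded by $C/\omega_0$.
3. Dilate it to $\rho_{\Lambda r_*,r_*}$, and then contract the first axis to reach $\rho$.

The flow of the third stage is

$$\Gamma^3(y)=y\int_{\omega_0}^{r_*}\rho_{\Lambda\omega,\omega}(y)\frac{d\omega}\omega-y_1e\int_{r_*}^{\Lambda r_*}\rho_{a,r_*}(y)\frac{da}a .$$

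It is odd, is supported in $Q_{r_*}$, and satisfies

$$|\Gamma^3_1|+\Lambda|\Gamma^3_2|\le C/\max(\omega_0,|y_1|/\Lambda,|y_2|).\tag{14}$$

The sum $\Gamma=\Gamma^1+\Gamma^2+\Gamma^3$ has divergence $\delta_0-\rho$. Its integral is zero, because the center of mass returns to the origin. Define

$$\Xi'(x)=\sum_i|v_i|\,\Gamma\big(-\operatorname{sgn}(v_i)(x-x_i)\big).$$

This field is centered and has the required divergence. We have $|\Gamma(y)|\le T^C/|y|$, with support in $|y|\le T^C$, which gives (c). Each point's contribution to $\Xi'-j_0$ is divergence-free and compactly supported. Its stream function is at most $|v_i|T^C\log^+(T^C/|x-x_i|)$ in absolute value, which gives (d).

*Its cost.* Stage 1 adds at most $C\omega_0/\Lambda$ to $E\Psi_J(\Xi')$. Let $\Xi''$ be the part due to stages 2 and 3. The part due to stage 3 is $-\sum v_i\Gamma^3(x-x_i)$. By stationarity and (14), $E(\Xi_2'')^2\le C\ell/\Lambda$.

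Let $N_\omega$ be the number of points in $x+Q_\omega$. Given the points, moment inequalities for independent sums bound the $L^p$ norm of $\Xi''(x)$ by

$$C_p\Big(\omega_0^{-1}N_{\omega_0}+\Big(\sum_\omega\omega^{-2}N_\omega\Big)^{1/2}\Big).\tag{15}$$

Here $\omega$ runs over the $O(\ell)$ values $2^j\omega_0\le2r_*$, $j\ge0$.

In case R, take $\Lambda=s^{11/10}$. Then $\|N_\omega\|_p\le C_p(1+\Lambda\omega^2)$.

In case G, we always have $N_\omega\le C(1+\Lambda\omega)(1+\omega)$. Put $\omega_1=s^{-4/5}$. Call $e$ *resonant* if, with $\Lambda=s^{11/10}$, the box $2Q_{\omega_1}$ contains a nonzero lattice vector. The fraction of resonant directions is at most

$$\sum_{k\in\mathbb Z^2,\ 0<|k|\le C\Lambda\omega_1}C\omega_1/|k|\le C\Lambda\omega_1^2=Cs^{-1/2}.$$

For nonresonant $e$, take $\Lambda=s^{11/10}$, so that $N_\omega\le1$ for $\omega\le\omega_1$. For resonant $e$, take $\Lambda=s^{19/20}$.

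In all three situations, (15) gives $\|\Xi''\|_p\le C_ps^{19/20}\sqrt\ell$. This proves (a). With $p$ large, (13) gives

$$E\Psi_J(\Xi')\le C\sqrt{t_n}\,\big(\omega_0/\Lambda+1/(\Lambda s)+s^{-3}\big).$$

The last factor is $O(s^{-41/20})$, except in resonant directions, where it is $O(s^{-19/10})$. Its average over $e$ is therefore $O(s^{-41/20})=O(n^{-246})$. ■

**Proposition 4: (Upper bound for the DTLP).** Uniformly in $x_0\in\bar\Omega$,

$$E\|\mu_\Omega\|_{x_0}\le N\kappa\sqrt T+CN\Delta/\sqrt T.\quad■$$

**Proof:** *Low frequencies.* Choose a smooth probability density $\varpi\le CT^2/N$ supported in $\Omega$, within distance $L/T$ of $x_0$. Put

$$g=\chi\xi_{\rm low}-\Big(\int\chi\xi_{\rm low}\Big)\varpi .$$

Then $E\|g-\chi\xi_{\rm low}\|_{x_0}\le N/T$. Let $J^0$ be the gradient of the Neumann solution with source $g$, so that $\int_\Omega J^0\cdot\nabla u=\int gu$. The $H^1$ extension theorem and Poincaré's inequality give

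$$\int_\Omega|J^0|^2\le C\int\frac{|\hat g(k)|^2}{L^{-2}+|k|^2}\,dk .$$

We have $E|\hat g(k)|^2\le CN$ and $E\int g^2\le CN/r_{n_0}^2$. Split the integral at $|k|=1/r_{n_0}$, and then use the interior $H^2$ estimate. This gives

$$E\int_\Omega|J^0|^2\le CN\Delta,\qquad E\int\chi|\nabla J^0|^2\le NT^C/r_{n_0}^2.\tag{16}$$

Let $J^1$ be a copy of $J^0$ independent of everything else. At each $x$, the Gaussian vector $J^0+RJ^1$ has a covariance proportional to the identity. Let $z^0$ be its projection on the disc of radius $\sqrt T$, and run the flow case of the algorithm. The construction commutes with rotations, so the law of the sequence of states at $x$ is rotation invariant.

*Cost at one location.* Apply Lemma 6 with $n=\nu$ and $e=z_\nu/|z_\nu|$. Put $\mathcal J=z_{\nu-1}+\Xi+\Xi'$. We claim that

$$E|\mathcal J|\le E\,U(t_{\nu-1},z_{\nu-1})+C\Delta/\sqrt T.\tag{17}$$

The event $\{\nu=n\}$ and the states down to $z_{n-1}$ are independent of the noise used by $\Xi$. By Lemma 2(b), the terms involving $\Xi'$ may be computed as though $\mu$ were also independent of them, with total error $O(T^{-9})$.

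Call the stop at $n$ *regular* if (i) holds and $|X_n|+|Y_n'|\le n^{1/4}$. By (9), an irregular stop at $n$ has probability at most $C_mn^{-m}\sqrt{\ell/T}$. This includes $n=n_1$, which is a constant. On such a stop, use $|\mathcal J|\le U(t_{n-1},z_{n-1})+|\Xi|+|\Xi'|$. By Lemma 6(a), the total excess is $O(\ell/\sqrt T)$.

At a regular stop, Lemma 1(a) gives $J:=|z_n|/3\ge cn^{120}\sqrt{t_n}$. We have

$$|\mathcal J|\le e\cdot z_{n-1}+e\cdot(\Xi+\Xi')+\Psi_J(z_{n-1}-z_n)+\Psi_J(\Xi)+\Psi_J(\Xi').$$

The first term is at most $U(t_{n-1},z_{n-1})$, and the second is centered.

The frames $S_n$ and $S(t_n,z_n)$ are comparable. So $z_{n-1}-z_n$ has size at most $Cn^{-1/4}J\le J/2$ along $e$, and at most $Ct_n/J$ across it. By (13), the third term is at most $C\sqrt{t_n}\,n^{-360}$.

Given a regular stop at $n$, the direction $e$ is uniform. Thus Lemma 6(b) and the monotonicity of $\Psi_J$ bound the last two terms. By (9), regular stops add at most

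$$C\sum_nn^{243}\sqrt{t_n/T}\cdot\sqrt{t_n}\,n^{-246}\le C\ell/\sqrt T .$$

This proves (17). Combining it with (10), (4) and Lemma 1(a) gives

$$E|\mathcal J|\le\kappa\sqrt T+C\big(\Delta+E|J^0(x)|^2\big)/\sqrt T.\tag{18}$$

*A feasible flow.* Let $w_n$ be $w_n^{z_{n+1}}$ for $n\ge\nu$. For $n=\nu-1$, let it be the sum of the stream functions in Lemma 6(d). Let it be zero for smaller $n$. Each choice is determined by $z_{n+1},\dots,z_{n_0}$, and Lemma 5 applies. The field

$$j=\sum_{n=0}^{n_0}j_n+R\nabla\bar w$$

satisfies $-\operatorname{div}j=\sum_{n=0}^{n_0}\xi_n$ in $\Omega$. Lemma 5 and (16) give $E\int\chi|z^0+j-E_\zeta\mathcal J|=O(N/T)$.

Let $\bar j$ be the average of $j$ over $J^1$. It has the same divergence. Since $|J^0+RJ^1-z^0|\le|J^0+RJ^1|^2/\sqrt T$, Jensen's inequality, (16) and (18) give

$$E\int\chi|J^0+\bar j|\le N\kappa\sqrt T+CN\Delta/\sqrt T.\tag{19}$$

For any 1-Lipschitz $u$ with $u(x_0)=0$,

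$$\int u\Big(g+\chi\sum_n\xi_n\Big)=\int\chi\nabla u\cdot(J^0+\bar j)+\int_\Omega(1-\chi)\nabla u\cdot J^0+\int u\nabla\chi\cdot\bar j .$$

Take the supremum over $u$ and then the expectation. The first term is bounded by (19). The second is $O(N/T)$, by (16) and Cauchy–Schwarz.

In the third term, $\bar j$ is a gradient plus a rotated gradient of fields with mean size at most $T^Cr_{n_0}$. Since $|\nabla(u\nabla\chi)|\le CT^8/L$, integration by parts bounds this term by $NT^Cr_{n_0}/L=O(N/T)$. Lemma 2(a) completes the proof. ■

Propositions 1 and 4 give the upper bound, and Theorem 1 is proved.

## 3. APPLICATIONS: DEPOTS AND MATCHING

### 3.1 Shape effects

By Theorem 1, changing the region or the depot alters $f$ by $O(\log\log N/\sqrt{\log N})$. An effect of this order does occur when the imbalance must pass through a narrow corner.

**Theorem 2: (The error order is attained).** Let $\Omega_0$ be a rhombus of area one, with the depot at a vertex of angle $\theta$. Under the assumptions of Sec. 1.1, DTLP(U) with grid or Poisson locations satisfies

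$$\liminf_{N\to\infty}\frac{\sqrt{\log N}}{\log\log N}\Big(f(N)-\kappa\sqrt{\log N}\Big)\ge\frac1{11\sqrt\theta}-2C_0,$$

where $C_0$ is the absolute constant in (12). Hence, for every sufficiently small fixed $\theta$,

$$f(N)-\kappa\sqrt{\log N}\asymp\frac{\log\log N}{\sqrt{\log N}}.\quad■$$

**Proof:** Put the depot at the origin. Let $0\le\omega\le1$ be smooth and supported in $[LT^{-1/4},LT^{-1/8}]$. Take it equal to one on $[2LT^{-1/4},\frac12LT^{-1/8}]$, with $|\omega'(r)|\le C/r$. Define

$$\varphi(r)=\frac{L}{\sqrt{\theta T}}\int_0^r\omega(a)\frac{da}a,\qquad\Sigma=\int\chi\xi_{\rm low},\qquad u_0(x)=\operatorname{sgn}(\Sigma)\,\varphi(|x|).$$

For large $N$, $u_0$ satisfies the hypotheses of Proposition 3. Since $\Omega$ lies in a sector of angle $\theta$,

$$\sqrt T\int_\Omega|\nabla u_0|^2\le\frac{N\log T}{8\sqrt T}.$$

The variable $\Sigma$ is centered and normal. Its variance is at least $\int\chi^2-r_{n_0}^2\int|\nabla\chi|^2=(1-o(1))N$. The function $\varphi(\infty)-\varphi(|x|)$ has $L^2(\mathbb R^2)$ norm at most $C\varphi(\infty)LT^{-1/8}$. Therefore

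$$E\int\chi u_0\xi_{\rm low}\ge\varphi(\infty)\big(E|\Sigma|-CLT^{-1/8}\big)\ge\frac{\sqrt{2/\pi}-o(1)}{8\sqrt\theta}\cdot\frac{N\log T}{\sqrt T}.$$

The function $u$ of Proposition 3 satisfies $|u(0)|\le L/T$. So $(1+T^{-8})Ed^*\ge E\int u\,d\mu_\Omega-O(N/T)$. Apply (12), noting that $\sqrt{2/\pi}/8>1/11$. The last assertion follows from Theorem 1. ■

A linear map of determinant one takes the rhombus to a square and preserves the law of the Poisson process. Thus the same order is attained on a square with random locations and a suitably stretched Euclidean norm. This is one of the problems covered by Theorem 1 of Daganzo and Smilowitz (2004).

### 3.2 Bipartite matching

**Corollary 1: (Two uniform samples).** Let $M_n$ be the least total Euclidean length of a perfect matching between two independent samples of $n$ uniform points in $\Omega_0$. Then

$$EM_n=\sqrt2\,\kappa\sqrt{n\log n}+O\Big(\sqrt{\frac n{\log n}}\,\log\log n\Big).\quad■$$

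**Proof:** Take $N=2n$, Poisson locations, and supplies $\pm1$ with equal probabilities. The proof of Proposition 1 shows that $E\|\mu_\Omega-v_\Omega\varpi_\Omega\|=Nf(N)+O(N^{3/4})$, with $f$ that of TLP(B).

The numbers $n_\pm$ of points of each sign are Poisson with mean $n$. Add or delete points to make both equal to $n$. This changes $\mu_\Omega-v_\Omega\varpi_\Omega$ by two sums of terms $\pm(\delta_{x_i}-\varpi_\Omega)$, over $|n_\pm-n|$ independent uniform points. By (1), their expected norm is $O(N^{7/8})$. Apply Theorem 1 and divide by $L$. ■

### 3.3 Observations

Daganzo and Smilowitz (2004) fitted $f\approx0.43+0.03\log_2N$ to simulations of the balanced problem with $25\le N\le5000$. On that range, their line differs from $\kappa\sqrt{\log N+2.3}$ by about one percent or less. Their data are therefore consistent with Theorem 1, although the line itself cannot hold for large $N$. The value 2.3 is only a fit; the theorem allows a correction of order $\log\log N$ under the root.

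## 4. EXTENSIONS AND CONCLUSIONS

For the planar Euclidean TLP under the assumptions of Sec. 1.1, the formula $\kappa\sqrt{\log N}$ gives the average distance per point with an additive error $O(\log\log N/\sqrt{\log N})$. No smaller order holds for all regions and depots.

Two questions remain. First, Theorem 2 does not determine the true order of the error for each individual problem, such as TLP(B) on the Euclidean square. Second, Lemma 1 and the closing flows use rotational symmetry, so other norms, including the Manhattan norm, require further arguments.

## APPENDIX: THE PROFILE AND THE PROOF OF LEMMA 1

### A.1. The profile

For a radial function, the equation $\det\nabla^2h=h^{-2}$ reads

$$h'h''=r/h^2.\tag{A1}$$

Start with $h(0)=1$. In the variable $a=r^2$, the decreasing solution satisfies

$$\frac{dh}{da}=-\frac12\Big(\frac1a\int_0^ah^{-2}\Big)^{1/2}.$$

The contraction principle gives an analytic solution near $a=0$. It continues as long as $h>0$, and it is concave in $r$ by (A1). Since $|h'|\ge r$, it reaches zero at a finite radius $\bar r$. Replace $h(r)$ by $h(\bar rr)/\bar r$. This preserves (A1) and moves the zero to $r=1$.

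**Result A1: (Boundary behavior).** Let $F=h'^2/(h|h''|)$ and $d=1-r$. Then $0\le F\le3$, and $F\to3$ as $r\to1$. Near $r=1$,

$$h\asymp d^{3/4},\qquad|h'|\asymp d^{-1/4},\qquad|h''|\asymp d^{-5/4},\qquad|h^{(m)}|\le C_md^{3/4-m}.\quad■$$

**Proof:** By (A1), $F=h|h'|^3/r$ and $(|h'|^3)'=3r(1/h)'$. Integration by parts gives

$$F(r)=3\Big(1-\frac1r\int_0^r\frac{h(r)}{h(a)}\,da\Big).$$

The integrand is at most one and tends to zero as $r\to1$. Hence $F\to3$, and $(h^{4/3})'$ has a finite negative limit. This gives the first two estimates. The others follow from (A1) by repeated differentiation. ■

### A.2. Proof of Lemma 1

(a) The radial and tangential eigenvalues of $-\nabla^2h$ are $|h''|\asymp d^{-5/4}$ and $|h'|/r\asymp d^{-1/4}$. In particular, they are bounded below. In the flow case, $z=-\sqrt{2t}\,\nabla h(p)$ and $\nabla^2U=(-\nabla^2V)^{-1}$, so $q\asymp d^{-1/4}$ with $d=1-|p|$. The frames of the two cases satisfy

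$$S_V^2=\frac h{2n}(-\nabla^2h)^{-1},\qquad S_U^2=\ell h\,(-\nabla^2h),\qquad S_VS_U=\ell\gamma I .$$

These identities and the definition of $U$ give (a).

(b) Let $p=(1-d,0)$ with $d\le\frac12$. On a fixed neighborhood of $y=0$, the function

$$y\mapsto\big(1-|p+(d\,y_1,\sqrt d\,y_2)|\big)/d$$

stays near one and has derivatives of each order bounded uniformly in $d$. By Result A1, the function

$$\tilde G(\tau,y)=-\sqrt{1-\tau}\;h\big(p+\sqrt{2n}\,S_Vy\big)/h(p)$$

therefore has uniformly bounded derivatives of each order on a fixed neighborhood of the origin. Its Hessian in $y$ at the origin is $I$. The same holds for $|p|\le\frac12$, by compactness.

In the potential case, $G(\tau,y)=2n\tilde G(\tau/n,y/\sqrt{2n})$, which gives (b).

In the flow case, $S_VS_U=\ell\gamma I$ shows that the same formula holds up to an affine function of $y$, with $\tilde G$ replaced by the Legendre transform in $y$ of $\tilde G-\nabla\tilde G(0,0)\cdot y$. By the inverse function theorem, this transform has uniformly bounded derivatives on a smaller fixed neighborhood. This gives (b) again.

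(c) The formula for $g$ follows from (2). Put $g_1=|\partial_\tau G|$. Differentiating (3) in $\tau$ gives $\partial_\tau g_1+\frac12\operatorname{tr}\nabla^2g_1=0$ at the origin. In both cases the derivative of $p$ with respect to $y$ there is $S_V$. Hence $|\nabla g_1|^2=|S_V\nabla h|^2/h^2=F/(2n)$. The chain rule now gives

$$\partial_\tau g+\tfrac12\operatorname{tr}\nabla^2g=\frac{1-\alpha}{2n}-\frac{\alpha(1-\alpha)F}{4n}$$

at the origin, as claimed. ■
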